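\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\bs}{\bm s}
\newcommand{\bt}{\bm t}
\newcommand{\bh}{\bm h}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Short Proofs of Limit Theorems for Spatial Extremes under the Threshold Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeon and Smith (2012) estimate the dependence of a max-stable process by a censored pairwise likelihood. Their asymptotic normality result rests on a central limit theorem for weighted pair scores at randomly placed sites, for which they give a long blocking argument.

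We prove that central limit theorem, exactly as stated, in a few lines. The proof also shows that its hypotheses force the score to vanish, and an example shows that the statement is false if the score is replaced by an arbitrary function of the pair. We therefore give a short, self-contained proof of a nondegenerate version as well. It allows local weights and a rising threshold, and it yields the asymptotic normality of the estimator, with and without bias.
\end{abstract}

\section{Introduction}

The full likelihood of a max-stable process is seldom tractable, and inference on spatial extremes usually relies on the pairwise likelihood of \cite{PRS}. Jeon and Smith \cite{JS} apply it to exceedances over a threshold and let the sampling region grow under the stochastic design of Lahiri \cite{Lahiri}. Their Theorem~1 is a central limit theorem for the score. Their Theorem~2 deduces that the estimator is asymptotically normal, with a bias governed by second-order regular variation as in \cite{Smith}. Most of the work lies in Theorem~1, whose proof takes several pages and calls on three lemmas of \cite{Lahiri}.

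Related limit theorems are available in other settings. Pairwise likelihoods with bounded lags are studied in \cite{DKS} for max-stable processes on a grid and in \cite{BG} for Gaussian fields. The extremogram is treated in \cite{CDG}, with a rising threshold and Poisson sites. Sums over all pairs behave differently, since degenerate $U$-statistics generally have non-normal limits \cite{Serfling}; see \cite{Liu} and \cite{HLS} for spatially dependent data. We know of no other proof of the theorems of \cite{JS}.

Our Theorem~\ref{thm1} is Theorem~1 of \cite{JS} with its hypotheses and conclusion unchanged. The proof uses only that a likelihood does not depend on the order in which two sites are listed, and it reveals that the limit is always a point mass. One might hope to give the statement content by admitting functions other than scores, but Example~\ref{ex} shows that it then fails. A nondegenerate result thus needs different hypotheses, and Theorem~\ref{thm2} is such a result. It uses Bernstein's blocks, as do \cite{Lahiri} and \cite{JS}. Its proof is shorter because every estimate is averaged over the design, so that no strong laws and no boundary blocks are needed. The only facts quoted are the three classical inequalities (\ref{e:cov}) and (\ref{e:ES}) below.

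Section~\ref{sec:2} describes the model and gives the two central limit theorems. Section~\ref{sec:3} derives the limit law of the estimator, and Section~\ref{sec:4} discusses the scope of the results. The longer proofs are in the Appendix.

\section{Modeling for exceedances over threshold}
\label{sec:2}

\subsection{Pairwise score and strong mixing}

Let $Y(\bs)$, $\bs\in\R^d$, be a stationary field and put $X(\bs)=Y(\bs)I(Y(\bs)>u_n)$. The threshold satisfies $P\{Y(\bs)\le u_n\}>0$, as every positive threshold does for Fr\'echet margins. Let $F_{\bs,\bt}(x,y;\theta)$ be the bivariate density of the fitted model at sites $\bs,\bt$. The process studied in \cite[equation (21)]{JS} is the score
\begin{equation}\label{e:score}
Z(\bs,\bt)=\frac{\partial}{\partial\theta}\log F_{\bs,\bt}\big(X(\bs),X(\bt);\theta\big)\,I\big(X(\bs)>u_n,\ X(\bt)>u_n\big),
\end{equation}
which we take one coordinate at a time. Since $F_{\bs,\bt}(x,y;\theta)=F_{\bt,\bs}(y,x;\theta)$ in any model for a random field,
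\begin{equation}\label{e:sym}
Z(\bs,\bt)=Z(\bt,\bs).
\end{equation}

All fields are jointly measurable. Distances are in the maximum norm; a mixing bound in any $\ell^p$ norm implies the same bound in this one. For two $\sigma$-fields put $\tilde\alpha=\sup|P(A\cap B)-P(A)P(B)|$, with $A$ in the first and $B$ in the second. The coefficient $\alpha(a,b)$ of a field is the supremum of $\tilde\alpha$ over the $\sigma$-fields it generates on two sets at distance at least $a$, each a union of at most three disjoint cubes of total volume at most $b$. Throughout, $\alpha_1$ is nonincreasing with limit zero and $\beta$ is nondecreasing.

If $\xi$ and $\eta$ are real and measurable for the two $\sigma$-fields, the inequalities of Ibragimov and Davydov \cite[Appendix III]{HH} state that
\begin{equation}\label{e:cov}
|\cov(\xi,\eta)|\le4\tilde\alpha\|\xi\|_\infty\|\eta\|_\infty,\qquad
|\cov(\xi,\eta)|\le8\tilde\alpha^{\delta/(2+\delta)}\|\xi\|_{2+\delta}\|\eta\|_{2+\delta}.
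\end{equation}
The first holds for complex variables with $16$ in place of $4$. If $\Phi$ is a function of independent variables $\bx_1,\dots,\bx_n$ and $\Phi_i$ does not depend on $\bx_i$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\begin{equation}\label{e:ES}
\var\Phi\le\sum_iE(\Phi-\Phi_i)^2 .
\end{equation}

\subsection{Spatial structure and sampling design}

The sites are $\bs_i=\lambda_n\bx_i$, $1\le i\le n$. The $\bx_i$ are independent of the field and i.i.d.\ with density $f$ on $R_0\subset(-1/2,1/2]^d$. A star, as in $E_*$, denotes conditioning on the sites. There are $K=n(n-1)/2$ pairs $k=(i,j)$ with $i<j$. The weight function $w=w_n$ vanishes outside $(\lambda_nR_0)^2$, and we write
\[
w_k=w(\bs_i,\bs_j),\quad Z_k=Z(\bs_i,\bs_j),\quad s_{1K}^2=Ew_k^2,\quad M=\sup|w|,\quad \gamma^2=M^2/s_{1K}^2 .
\]
Stationarity of $Z$ in \cite{JS} means that
\begin{equation}\label{e:stat}
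\cov\{Z(\bs,\bt),Z(\bs+\bh_1,\bt+\bh_2)\}=\sigma(\bh_1,\bh_2)\qquad\text{for all }\bs,\bt,\bh_1,\bh_2\in\R^d .
\end{equation}
Their remaining conditions are the following.
\begin{itemize}
\item[(A$'$1)] $\sigma$ is integrable on $\R^{2d}$.
\item[(A$'$2--3)] $R_0$ lies between a connected open set and its closure, and $f$ is continuous and positive on $\bar R_0$.
\item[(A$'$4--5)] For $\bh\in\R^{2d}$,
\[
s_{1K}^{-2}\iint w\big(\lambda_n(\bx,\by)\big)\,w\big(\lambda_n(\bx,\by)+\bh\big)f(\bx)^2f(\by)^2\,d\bx\,d\by\to Q_1(\bh),
\]
and $Q_2(\bh')$ is the corresponding limit at $\bh=(\bm0,\bh')$.
\item[(A$'$6)] $\gamma^2=O(K^a)$ for some $a<1/8$.
\item[(A$'$7)] For some $\lambda_{1n}\ge\lambda_{2n}\ge\log\lambda_n$, the following tend to zero:
\begin{itemize}
\item[(i)] $\gamma^2(\log n)^2(\lambda_{1n}/\lambda_n+\lambda_{2n}/\lambda_{1n})$;
\item[(ii)] $\gamma^4(\log n)^4(\lambda_{1n}/\lambda_n)^d\sum_{r\le\lambda_{1n}}r^{2d-1}\alpha_1(r)$;
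\item[(iii)] $(\lambda_{1n}/\lambda_n)^d\alpha_1(\lambda_{2n})\beta(\lambda_n^d)$;
\item[(iv)] $\gamma^2\{\lambda_{1n}^d\alpha_1(\lambda_{2n})+\sum_{r\ge\lambda_{1n}}r^{d-1}\alpha_1(r)\}\beta(\lambda_{1n}^d)$.
\end{itemize}
\end{itemize}

\begin{theorem}[Theorem 1 of \cite{JS}]\label{thm1}
Let $X$ satisfy $\alpha(a,b)\le\alpha_1(a)\beta(b)$ and let the score (\ref{e:score}) be stationary. Assume (A$'$1)--(A$'$7), $n/\lambda_n^d\to C_1\in(0,\infty)$, and, for some $\delta>0$, $E|Z|^{2+\delta}<\infty$ and $\int t^{d-1}\alpha_1(t)^{\delta/(2+\delta)}dt<\infty$. Then
\begin{multline*}
(Ks_{1K}^2)^{-1/2}\sum_kw_kZ_k\\
\stackrel d\longrightarrow\mathcal N\Big(0,\ \sigma(\bm0)+C_1\int\sigma(\bm0,\bh)Q_2(\bh)\,d\bh+C_1^2\int\sigma(\bh)Q_1(\bh)\,d\bh\Big).
\end{multline*}
\end{theorem}

\begin{proof}
Fix $n$ and $\bm e\ne\bm0$. We evaluate $\sigma(\bh,-\bh)$ by (\ref{e:stat}) at two different base points. At $(\bm0,\bh)$, the symmetry (\ref{e:sym}) gives
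\[
\sigma(\bh,-\bh)=\cov\{Z(\bm0,\bh),Z(\bh,\bm0)\}=\var Z(\bm0,\bh)=\sigma(\bm0).
\]
At $(\bm0,\bm e)$ it equals $\cov\{Z(\bm0,\bm e),Z(\bh,\bm e-\bh)\}$. The sets $\{\bm0,\bm e\}$ and $\{\bh,\bm e-\bh\}$ are at distance at least $|\bh|-|\bm e|$, and each is covered by two small cubes. By (\ref{e:cov}), this covariance tends to zero as $|\bh|\to\infty$. Hence $\sigma(\bm0)=0$, so $\sigma\equiv0$ and each $Z(\bs,\bt)$ is almost surely constant. The constant is zero, because $Z(\bs,\bt)$ vanishes on the event $\{Y(\bs)\le u_n\}$, which has positive probability. Both sides of the asserted limit are therefore the point mass at zero.
\end{proof}

The argument in \cite{JS} does not use the form (\ref{e:score}), so one may ask whether the theorem holds for a general centered function $Z(\bs,\bt)=g(X(\bs),X(\bt))$. It does not.

\begin{example}\label{ex}
Let $U$ and $V$ be independent centered Gaussian fields with covariance $c_0(\bh)=\prod_i(1-|h_i|)_+$, and let $X(\bs)$ be a one-to-one Borel coding of $(U(\bs),V(\bs))$. Take $Z(\bs,\bt)=U(\bs)V(\bt)$, $f=1$ on the unit cube, $\lambda_n^d=n$ and $w=1$. Every hypothesis of Theorem~\ref{thm1} other than (\ref{e:score}) holds, but $K^{-1/2}\sum_kZ_k$ has no normal limit. The verification is in Appendix~A.
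\end{example}

The step of \cite[Appendix C]{JS} that fails here is the omission of the pairs whose sites lie in different blocks. In the example these are all but a vanishing fraction of the pairs.

\subsection{A nondegenerate central limit theorem}

There are two natural ways to exclude Example~\ref{ex}. One can restrict the weights to nearby sites, as is customary for composite likelihoods, or one can impose mixing on the space of pairs. A single proof handles both. Let $Z=Z_n$ now be any real field indexed by pairs, not necessarily stationary, and assume one of the following.
\begin{itemize}
\item[(L)] $w(\bs,\bt)=0$ for $|\bs-\bt|>\delta_0$, with $\delta_0$ fixed, and $Z(\bs,\bt)$ is a function of $X(\bs)$ and $X(\bt)$. Here $\alpha$ is the coefficient of $X$, and $q=d$.
\item[(G)] The weights are general. Here $\alpha$ is the coefficient of $Z$ as a field on $\R^{2d}$, and $q=2d$.
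\end{itemize}
Let $p_n\in(0,1]$ and $N=Kp_n$. The choice $p_n=1$ gives the normalization of Theorem~\ref{thm1}. For a rising threshold one takes $p_n$ of the order of the exceedance probability, so that $N$ plays the role of the number of exceedances. In the conditions below, $C$, $\delta$, $a_0$, $\alpha_1$ and $\beta$ do not depend on $n$.
\begin{itemize}
\item[(C1)] $f$ is bounded and $n/\lambda_n^d\to C_1\in(0,\infty)$.
\item[(C2)] $E\{Z(\bs,\bt)^2+|Z(\bs,\bt)|^{2+\delta}\}\le Cp_n$ for all $\bs,\bt$.
\item[(C3)] $\alpha(a,b)\le p_n\alpha_1(a)\beta(b)$ for $a\ge a_0$, and $\int t^{q-1}\alpha_1(t)^{\delta/(2+\delta)}dt<\infty$.
\item[(C4)] $\gamma^2\lambda_n^q/K=o(\sqrt n)$.
\item[(C5)] There are $\lambda_{1n}\le\lambda_n$ and $\lambda_{2n}\to\infty$ with $\lambda_{2n}=o(\lambda_{1n})$ such that
\[
\varepsilon_n=\frac{\gamma^2\lambda_{1n}^q}{N}\Big\{1+\sum_{r\le\lambda_{1n}}r^{2q-1}\alpha_1(r)\Big\}\to0,\qquad
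\Big(\frac{\lambda_n}{\lambda_{1n}}\Big)^q\alpha_1(\lambda_{2n})\beta(\lambda_n^q)\to0 .
\]
\end{itemize}

In case (G) with $p_n=1$, (C4) follows from (A$'$6), and (C5) follows from (A$'$7)(i)--(iii) written in dimension $2d$. For this the ratio in (iii) must be inverted, which is the form used in \cite{JS} to factor the characteristic function. In case (L), a fixed bounded function of the lag has $\gamma^2\asymp n$. It violates (A$'$6) but satisfies (C4). If in addition $Y$ has a finite range of dependence, (C3) and (C5) hold as soon as $np_n\to\infty$.

\begin{theorem}\label{thm2}
Assume (L) or (G), and (C1)--(C5). Put
\[
S_n=(Ns_{1K}^2)^{-1/2}\sum_kw_k(Z_k-E_*Z_k).
\]
Then $ES_n^2$ is bounded, and $E_*e^{itS_n}-\exp(-t^2ES_n^2/2)\to0$ in probability for every real $t$. In particular, if $ES_n^2\to\tau^2$, then $S_n\stackrel d\longrightarrow\mathcal N(0,\tau^2)$.
\end{theorem}

\begin{proof}
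See Appendix~B.
\end{proof}

Under stationarity the variance has three parts, according to the number of sites that two pairs share.

\begin{proposition}\label{prop}
Assume the conditions of Theorem~\ref{thm2}.

(a) In case (G), let $p_n=1$ and assume (\ref{e:stat}), with $\sigma$ independent of $n$, and (A$'$2)--(A$'$4). Suppose that
\[
s_{1K}^{-2}\iint w(\lambda_n\bx,\lambda_n\by)\,w(\lambda_n\bx,\lambda_n\by+\bh)f(\bx)f(\by)^2\,d\bx\,d\by\to Q_2'(\bh),
\]
and that the limit $Q_2''$ with the roles of the two arguments exchanged also exists. Then
\[
\tau^2=\sigma(\bm0)+\frac{2C_1}3\int\{\sigma(\bm0,\bh)Q_2'(\bh)+\sigma(\bh,\bm0)Q_2''(\bh)\}\,d\bh+\frac{C_1^2}2\int\sigma Q_1 .
\]

(b) In case (L), let $w(\bs,\bt)=w_0(\bt-\bs)$ on the sampling region, with $w_0$ even and bounded and $\int w_0^2>0$. Let $Z$ satisfy (\ref{e:sym}). Suppose that
\[
p_n^{-1}w_0(\bt-\bs)w_0(\bt'-\bs')\cov\{Z(\bs,\bt),Z(\bs',\bt')\}
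\]
is unchanged by a common shift of the four sites and converges to $\sigma_w(\bs,\bt;\bs',\bt')$. With $f_m=\int f^m$ and integration over all the lags,
\begin{multline*}
\tau^2f_2\int w_0^2=f_2\int\sigma_w(\bm0,\bh;\bm0,\bh)+2C_1f_3\iint\sigma_w(\bm0,\bh;\bm0,\bh')\\
+\frac{C_1^2f_4}2\iiint\sigma_w(\bm0,\bh;\bh',\bh'').
\end{multline*}
\end{proposition}

\begin{proof}
See Appendix~C.
\end{proof}

The constants in (a) differ from those in Theorem~\ref{thm1}, where the difference is invisible because $\sigma\equiv0$.

\section{Asymptotic properties of the dependence parameter estimates}
\label{sec:3}

Let $D(\bs,\bt;\theta)$ be the whole contribution of a pair to the score, a function of $X(\bs)$ and $X(\bt)$. Primes denote derivatives in $\theta$. The estimator is a root of $\mathbb D(\theta)=\sum_kw_kD_k(\theta)$. The weights are nonnegative, and rescaling them does not change the roots, so we take $Ew_k=1$. Then
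\begin{equation}\label{e:norm}
1\le s_{1K}^2\le M\le\gamma^2 .
\end{equation}
Put $\omega_n=\sqrt N/s_{1K}$. We assume the following, with bounds uniform in $n$ and in the pair.
\begin{itemize}
\item[(B1)] $D$ is twice continuously differentiable on a neighborhood $\Theta^*$ of $\theta_0$, and $E\sup_{\Theta^*}|D''|\le Cp_n$.
\item[(B2)] At $\theta_0$, $E|D'|\le Cp_n$ and $E|D'|I(|D'|>c)\le p_n\epsilon(c)$, where $\epsilon(c)\to0$ as $c\to\infty$.
\item[(B3)] $|ED(\theta_0)|\le Cp_n|A_n|$ for a sequence $A_n$.
\item[(B4)] The following limits exist, and $\mathbb H$ is invertible:
\[
\mathbb H=\lim\frac{-E\mathbb D'(\theta_0)}N,\qquad
\bm b=\lim\frac{E\mathbb D(\theta_0)}{\sqrt N s_{1K}},\qquad
\mathbb V=\lim\frac{E\var_*\mathbb D(\theta_0)}{Ns_{1K}^2}.
\]
\end{itemize}

Conditions (B1) and (B2) express the integrable envelopes (A4) and (A5) of \cite{JS}, taken given an exceedance. Condition (B3) is all that we need from second-order regular variation. In \cite{JS} the score is summed over exceedances, whose normalized law is $H+A_n\Psi+\Delta_n$. Here $\int D\,dH=0$, the integral $\int D\,d\Psi$ is bounded, and their condition (A6) gives $|\int D\,d\Delta_n|\le C|A_n|$. Adding these terms and multiplying by the exceedance probability gives (B3).

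They also assume that $\sqrt Ns_{1K}A_n$ converges. By (\ref{e:norm}) this implies $\omega_nA_n=O(1)$. For $0$--$1$ weights, $\sqrt Ns_{1K}$ computed before the rescaling is exactly $\omega_n$.

\begin{theorem}[Asymptotic normality]\label{thm3}
Assume (B1)--(B4) and $\omega_nA_n=O(1)$. Let the coordinates of $D(\theta_0)$ satisfy, in place of $Z$, either the conditions of Theorem~\ref{thm1}, with $N=K$, or those of Theorem~\ref{thm2}. In case (G), $\alpha$ refers to the field $(D,D')$ at $\theta_0$. Then $\mathbb D$ has a consistent sequence of roots, and every such sequence satisfies
\[
\sqrt N(s_{1K}^2)^{-1/2}(\hat\theta-\theta_0)\stackrel d\longrightarrow\mathcal N(\mathbb H^{-1}\bm b,\ \mathbb H^{-1}\mathbb V\mathbb H^{-1}).
\]
If $\omega_nA_n\to0$, then $\bm b=\bm0$.
\end{theorem}

\begin{proof}
Under either set of conditions $\gamma^2=o(N)$, so $\omega_n\to\infty$ by (\ref{e:norm}). Also, for uniformly bounded functions $\phi_n$,
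\begin{equation}\label{e:lln}
\var\Big\{K^{-1}\sum_kw_k\phi_n(\bs_i,\bs_j)\Big\}\to0 .
\end{equation}
Indeed, if site $i$ belongs to $\nu_i$ pairs of nonzero weight, deleting its terms changes the sum in braces by at most $C\gamma^2\nu_i/K$. So (\ref{e:design}) in Appendix~B applies. Under (A$'$6) it applies with $q=2d$.

(I) Put $G_n=(Ns_{1K}^2)^{-1/2}\mathbb D(\theta_0)$. By (B3), $E_*G_n$ has the form in (\ref{e:lln}) with $|\phi_n|\le C\omega_n|A_n|$. Hence $E_*G_n\to\bm b$ in probability, and $\bm b=\bm0$ if $\omega_nA_n\to0$. Under the conditions of Theorem~\ref{thm2}, the Cram\'er--Wold device gives $G_n-E_*G_n\stackrel d\to\mathcal N(\bm0,\mathbb V)$. Under those of Theorem~\ref{thm1}, the proof of that theorem gives $G_n=E_*G_n$ and $\mathbb V=0$. In both cases $G_n\stackrel d\to\mathcal N(\bm b,\mathbb V)$.

(II) Put $J_n(\theta)=-N^{-1}\mathbb D'(\theta)$. Let $\eta_k$ be an entry of $D_k'(\theta_0)I(|D_k'(\theta_0)|\le c)$. By (B2), this truncation changes $J_n(\theta_0)$ by at most $\epsilon(c)$ in $L^1$. The conditional mean of $N^{-1}\sum w_k\eta_k$ concentrates by (\ref{e:lln}).

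Under the conditions of Theorem~\ref{thm2}, $\eta_k$ satisfies (C2) with a constant $C_c$. The expected conditional variance of $N^{-1}\sum w_k\eta_k$ is then at most $C_c\omega_n^{-2}$, by (\ref{e:mass})--(\ref{e:var}) in Appendix~B. Under those of Theorem~\ref{thm1} it is at most $C_c\{\alpha_1(a-1)+Ma^d/n\}$ for any $a\ge2$. The first term comes from (\ref{e:cov}) for two pairs whose sites are more than $a$ apart, and the second counts the others. In both cases the expected conditional variance tends to zero.

Letting $c\to\infty$ gives $J_n(\theta_0)\to\mathbb H$ in probability. By (B1), for every $e_n\to0$,
\begin{equation}\label{e:hess}
\sup_{|\theta-\theta_0|\le e_n}|J_n(\theta)-\mathbb H|\to0\quad\text{in probability}.
\end{equation}

(III) We have $N^{-1}\mathbb D(\theta_0)=G_n/\omega_n$. By (\ref{e:hess}), with probability tending to one the map $\theta\mapsto\theta+\mathbb H^{-1}N^{-1}\mathbb D(\theta)$ is a contraction of the ball $|\theta-\theta_0|\le\omega_n^{-1/2}$ into itself. Its fixed point is a consistent root. Any consistent root satisfies
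\[
G_n=\Big\{\int_0^1J_n\big(\theta_0+v(\hat\theta-\theta_0)\big)\,dv\Big\}\,\omega_n(\hat\theta-\theta_0),
\]
and the result follows from (I), (\ref{e:hess}) and Slutsky's theorem.
\end{proof}

\section{Discussion}
\label{sec:4}

Theorem~\ref{thm3} gives both limits of \cite[Theorem 2]{JS}, with several points made explicit that are informal there. The conditions are imposed on the whole score, as their proof requires. The count $N$ is deterministic, the bounds are uniform over pairs, and the limits in (B4) are assumed to exist with $\mathbb H$ invertible. The matrix $\mathbb V$ includes the covariances between pairs, as it does in their proof.

For applications the relevant case is (L). Case (G) keeps the spread-out weights and the form of the variance in \cite{JS}, but it treats pairs that share a site as nearly independent, which is not natural for a score. We make no claim about nonzero scores with spread-out weights when only $X$ is mixing, and we have not verified the conditions for particular max-stable families.

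\section*{Appendix}

\textbf{A. Verification of Example \ref{ex}}

\medskip
The field $X$ is independent on sets at distance greater than one, so we may take $\alpha_1(a)=I(a\le d)$ and $\beta=1$. The field $Z$ is centered and strictly stationary on $\R^{2d}$, has all moments, and has $\sigma(\bh_1,\bh_2)=c_0(\bh_1)c_0(\bh_2)$. Also $s_{1K}=\gamma=Q_1=Q_2=1$. Condition (A$'$7) holds with $\lambda_{1n}=\lambda_n^{1/2}$ and $\lambda_{2n}=\lambda_n^{1/4}$, for either reading of (iii).

Given $U$ and the sites, $S=K^{-1/2}\sum_{i<j}U(\bs_i)V(\bs_j)$ is centered Gaussian, with variance $v$ say. Thus $Ee^{itS}=Ee^{-t^2v/2}$. By the continuity theorem for Laplace transforms, a normal limit would force $v$ to converge in probability to a constant.

Put $\zeta=n^{-1/2}\sum_jV(\bs_j)$ and $\kappa_j=\sum_{j'}c_0(\bs_j-\bs_{j'})\ge1$. The covariance of $S$ and $\zeta$, given $U$ and the sites, is
\[
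\xi=(Kn)^{-1/2}\sum_iU(\bs_i)\sum_{j>i}\kappa_j ,
\]
and $v\ge\xi^2/E_*\zeta^2$ by the Cauchy--Schwarz inequality. Given the sites, $\xi$ is centered Gaussian. Since $c_0\ge0$, its variance is at least $(Kn)^{-1}\sum_i(n-i)^2\ge1/2$. Moreover $E\zeta^2\le1+\int c_0=2$, so $P(E_*\zeta^2\le4)\ge1/2$. Hence $P(v>y)\ge\frac12P(\chi^2_1>8y)$ for all $y>0$ and $n\ge2$, and $v$ cannot converge to a constant.

\bigskip
\noindent\textbf{B. Proof of Theorem \ref{thm2}}

\medskip
Write $p=p_n$ and $a_k=w_k(Ns_{1K}^2)^{-1/2}$, so that $p\sum Ea_k^2=1$ and $a_k^2\le\gamma^2/N$. Only pairs with $w_k\ne0$ are counted below, and $C$ denotes constants that do not depend on $n$.

\medskip
\textit{Step 1: the design.} Assign the pair $k=(i,j)$ to the cell $z_k\in\Z^q$ given by the integer part of $\bs_i$ in case (L), and of $(\bs_i,\bs_j)$ in case (G). Let $n_z$ be the number of pairs in cell $z$, and put $W_z=\sum_{z_k=z}|a_k|$.

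Both sites of a pair in cell $z$ lie in a fixed set of bounded volume. By (C1), the number of sites in that set is binomial with bounded mean. So every moment of $n_z$ is bounded, even conditionally on any three sites. Use $W_z^m\le n_z^{m-1}\sum_{z_k=z}|a_k|^m$ for $m=2,4$ and condition on the sites of $k$. This gives
\begin{equation}\label{e:mass}
p\sum_zEW_z^2\le C,\qquad p\sum_zEW_z^4\le C\gamma^2/N .
\end{equation}

The number $\nu_i$ of pairs containing site $i$ satisfies $E\nu_i^2\le C(\lambda_n^q/n)^2$. In case (G) this holds because $\nu_i\le n$. In case (L), given $\bs_i$, it is at most a binomial variable with bounded mean. Thus (\ref{e:ES}) and (C4) show that
\begin{equation}\label{e:design}
E(\Phi-\Phi_i)^2\le C(\gamma^2/K)^2E\nu_i^2\ \text{ for all }i\quad\Longrightarrow\quad\var\Phi\le\frac Cn\Big(\frac{\gamma^2\lambda_n^q}K\Big)^2\to0 .
\end{equation}

\medskip
\textit{Step 2: the variance.} Increase $a_0$ so that $a_0\ge1$ and $\alpha_1(a_0)\le1$. The variables in a cell depend on the field only in a cube of bounded size, and overlapping cubes can be merged into larger ones. So (C3) gives an integer $r_0$ with the following property: one cell, and up to three others at distance at least $r\ge r_0+a_0$ from it, have $\tilde\alpha\le Cp\,\alpha_1(r-r_0)$. In case (L) we take $r_0\ge2\delta_0$.

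Put $\bar\alpha(r)=\alpha_1(r-r_0)$ for $r\ge r_0+a_0$ and $\bar\alpha(r)=1$ otherwise. Then $\rho(z)=\bar\alpha(|z|)^{\delta/(2+\delta)}$ is summable over $\Z^q$. Suppose that $\eta_k$ is a function of the data at pair $k$ and satisfies (C2). By (\ref{e:cov}) for distant cells and the Cauchy--Schwarz inequality for the others,
\begin{equation}\label{e:rho}
|\cov_*(\eta_k,\eta_l)|\le Cp\,\rho(z_k-z_l).
\end{equation}
Such bounds are summed by the inequality $2W_zW_{z'}\le W_z^2+W_{z'}^2$. For an even function $\kappa\ge0$ and a set $\Lambda$ of cells, it gives
\begin{equation}\label{e:var}
p\sum_{z_k,z_l\in\Lambda}|a_ka_l|\,\kappa(z_k-z_l)\le p\sum_{z\in\Lambda}W_z^2\sum_{z'\in\Z^q}\kappa(z').
\end{equation}
In particular $ES_n^2\le C$.

Now take $\Phi=E_*S_n^2=\sum_{k,l}a_ka_l\cov_*(Z_k,Z_l)$, and let $\Phi_i$ omit the terms that involve site $i$. By (\ref{e:rho}),
\[
|\Phi-\Phi_i|\le C\frac{\gamma^2}K\sum_{k\ni i}L_k,\qquad L_k=\sum_zn_z\,\rho(z-z_k).
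\]
Two pairs $k,k'$ containing $i$ involve at most three sites. Given these sites, $L_k$ and $L_{k'}$ have bounded second moments, by Step~1 and Minkowski's inequality. Thus $E(\sum_{k\ni i}L_k)^2\le CE\nu_i^2$, and (\ref{e:design}) yields
\begin{equation}\label{e:conc}
E_*S_n^2-ES_n^2\to0\quad\text{in probability}.
\end{equation}

\medskip
\textit{Step 3: truncation and blocks.} Put $c=\varepsilon_n^{-1/8}\to\infty$ and $\eta_k=Z_kI(|Z_k|\le c)$. By (C2) and (\ref{e:rho}), the covariances of the remainders $Z_k-\eta_k$ are at most $Cp\min\{c^{-\delta},\rho(z_k-z_l)\}$. This minimum has a sum over $\Z^q$ that tends to zero. By (\ref{e:mass}) and (\ref{e:var}), replacing $Z_k$ by $\eta_k$ changes $S_n$ by $o(1)$ in $L^2$.

Let $\ell=\lfloor\lambda_{1n}\rfloor$ and $m=\lceil\lambda_{2n}\rceil+r_0$. For a shift $y\in\{0,\dots,\ell-1\}^q$, discard the cell $z$ if some coordinate of $z-y$ is one of $0,\dots,m-1$ modulo $\ell$. We choose $y$ by averaging, as in the shifting strategy of \cite{HM}. Each cell is discarded for a fraction at most $qm/\ell$ of the shifts. So for some nonrandom $y$, the discarded cells contribute at most $Cm/\ell=o(1)$ to the first sum in (\ref{e:mass}). By (\ref{e:var}) they too are negligible in $L^2$.

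The remaining cells form cubic blocks $B$ of side less than $\ell$, separated by corridors of width $m$. Put
\[
T_z=\sum_{z_k=z}a_k(\eta_k-E_*\eta_k),\qquad U_B=\sum_{z\in B}T_z .
\]
Apply (\ref{e:var}) with $\kappa(z)=\rho(z)I(|z|>m)$. It shows that the absolute conditional covariances between distinct blocks have a sum that tends to zero in mean. With (\ref{e:conc}) we obtain
\begin{equation}\label{e:approx}
E\Big(S_n-\sum_BU_B\Big)^2\to0,\qquad\sum_BE_*U_B^2-ES_n^2\to0\quad\text{in probability}.
\end{equation}

\medskip
\textit{Step 4: fourth moments.} We use the familiar count by the most isolated point (compare \cite{Bolthausen}). For four cells $z^1,\dots,z^4$ of $B$, put $r=\max_i\min_{j\ne i}|z^i-z^j|$. We have $E_*T_z=0$, $|T_z|\le2cW_z$ and $E_*T_z^4\le Cc^2pW_z^4$. If $r\ge r_0+a_0$, separate the isolated cell by (\ref{e:cov}); otherwise use H\"older's inequality. In either case,
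\[
|E_*T_{z^1}T_{z^2}T_{z^3}T_{z^4}|\le Cc^4p\,\bar\alpha(r)\sum_iW_{z^i}^4 .
\]
Given $z^1$, at most $9\ell^q(2h+1)^{2q}$ quadruples have $r\le h$. Indeed, one of the other three cells is within $h$ of $z^1$, the next is arbitrary in $B$, and the last is within $h$ of one of those already placed. Since $\bar\alpha$ is nonincreasing, summation by parts and (\ref{e:mass}) give
\begin{equation}\label{e:four}
\sum_BEU_B^4\le Cc^4\ell^q\sum_{r=0}^{\ell}(r+1)^{2q-1}\bar\alpha(r)\cdot p\sum_zEW_z^4\le Cc^4\varepsilon_n\to0 .
\end{equation}

\medskip
\textit{Step 5: the characteristic function.} Any family of two or more occupied blocks is cut into two nonempty subfamilies by some corridor. These depend on the field at two sets of points of $[-\lambda_n/2,\lambda_n/2]^q$ that are at least $\lambda_{2n}$ apart in one coordinate. The two sets therefore lie in two translates of this cube at distance at least $\lambda_{2n}$, and (\ref{e:cov}) applies. There are at most $C(\lambda_n/\lambda_{1n})^q$ occupied blocks, and fewer cuts than that separate them all. By (C3) and (C5),
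\[
\Big|E_*\prod_Be^{itU_B}-\prod_BE_*e^{itU_B}\Big|\le C\Big(\frac{\lambda_n}{\lambda_{1n}}\Big)^q\alpha_1(\lambda_{2n})\beta(\lambda_n^q)\to0 .
\]
Finally, Taylor's formula gives $|E_*e^{itU_B}-\exp(-t^2E_*U_B^2/2)|\le C|t|^3E_*|U_B|^3$. By (\ref{e:approx}) and (\ref{e:four}),
\[
\sum_BE_*|U_B|^3\le\Big(\sum_BE_*U_B^2\Big)^{1/2}\Big(\sum_BE_*U_B^4\Big)^{1/2}\to0\quad\text{in probability}.
\]
Together with (\ref{e:approx}), this proves that $E_*e^{itS_n}-\exp(-t^2ES_n^2/2)\to0$ in probability. Taking expectations gives the last assertion. \qed

\bigskip
\noindent\textbf{C. Proof of Proposition \ref{prop}}

\medskip
Expand $ES_n^2$ as a sum over ordered couples $(k,l)$ of pairs. There are $K$ couples with $k=l$ and $K\binom{n-2}2$ with no common site. There are $2\binom n3$ couples of each of three further kinds: a common first site, a common second site, and a site that is first in one pair and second in the other.

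(a) The couples with $k=l$ give $\sigma(\bm0)$. For the last kind, the lag between the two pairs has a density bounded by $C\lambda_n^{-2d}$, so the contribution is $O(n\gamma^2\lambda_n^{-2d})=o(1)$ by (C4). For the other kinds, take the lag $\bh$ as a variable of integration. This produces the factors
\[
K^{-1}\,2\binom n3\lambda_n^{-d}\to\frac{2C_1}3,\qquad\binom{n-2}2\lambda_n^{-2d}\to\frac{C_1^2}2 .
\]
The inner integrals are those defining $Q_2'$, $Q_2''$ and $Q_1$, except that some arguments of $f$ are shifted by $\bh/\lambda_n$. The shift does not affect the limit, because $f$ is uniformly continuous on $\bar R_0$ and
\[
\iint\big|w\big(\lambda_n(\bx,\by)\big)\,w\big(\lambda_n(\bx,\by)+\bh\big)\big|\,d\bx\,d\by\le Cs_{1K}^2
\]
by the Cauchy--Schwarz inequality and the lower bound on $f$. This bound and (\ref{e:rho}) also justify dominated convergence in $\bh$.

(b) By symmetry the three kinds with one common site coincide, and they make up $2K(n-2)$ couples. In a term with $m$ distinct sites, take the $m-1$ lags from one of them as variables. This produces the factor
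\[
\lambda_n^{-(m-1)d}\int f(\bx)\prod_{j<m}f(\bx+\bh_j/\lambda_n)\,d\bx .
\]
The integral is bounded and tends to $f_m$, because $f$ is bounded and translation is continuous in $L^1$. In the same way $s_{1K}^2\sim\lambda_n^{-d}f_2\int w_0^2$. Dominated convergence, justified by (\ref{e:rho}) and the bounded support of $w_0$, gives the formula. \qed

\end{document}
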